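\documentclass[a4paper,11pt,envcountsame]{llncs}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\BR}{\mathrm{BR}}
\begin{document}

\title{Braess's Ratio for Single-Source Flows Over Time\\ Is Superpolynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the severity of Braess's paradox in Koch and Skutella's model of flows over time, with one source, one sink, a constant supply, and the maximum latency as the social cost. Macko, Larson and Steskal showed that Braess's ratio of networks with $n$ nodes is at least $n-1$ and asked how large it can be. We show that it is at least $\lfloor n^2/8\rfloor$ for every $n\geq8$, and at least $2^{n^{1/90}}$ for every sufficiently large $n$. The second bound holds even for networks with at most $2n$ links, so the ratio is not bounded by any polynomial in the numbers of nodes and links. We also prove that on series-parallel networks, where the bound $n-1$ was obtained, the ratio is exactly $n-1$.
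\end{abstract}

\section{Introduction}

When traffic is routed selfishly, closing some links of a network can shorten the journeys of its users. This is Braess's paradox \cite{Braess}, and the largest factor that can be gained in this way is called Braess's ratio. For static flows with one source and one sink, the worst ratio on networks with $n$ nodes is $\lfloor n/2\rfloor$ \cite{Roughgarden}.

Static flows do not describe how congestion builds up. The standard model that does is Vickrey's deterministic queueing model \cite{Vickrey}, whose Nash flows in networks were characterized by Koch and Skutella \cite{KS}. For a constant supply, Nash flows exist \cite{CCL} and their latencies are unique \cite{OSV}. Cominetti, Correa and Olver \cite{CCO} proved that the latencies stay bounded if the supply does not exceed the network capacity, although the flow may pass through exponentially many phases. Their bound depends on the capacities of the instance.

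Macko, Larson and Steskal \cite{MLS} studied Braess's paradox in this model with respect to the maximum latency. They constructed series-parallel networks with $n$ nodes whose ratio is arbitrarily close to $n-1$, asked for an upper bound, and conjectured a characterization of the networks that admit the paradox. Chen, Deng and Wang \cite{CDW} recently proved the conjecture. As far as we know, no better lower bound on the ratio has been published for this model. Severe paradoxes are known in other dynamic models, with atomic players \cite{SST} and with spillback \cite{IS}.

In this paper we keep the model of \cite{MLS}, with one source, one sink and a constant supply. We will prove that Braess's ratio is at least $\lfloor n^2/8\rfloor>n-1$ for every $n\geq8$, and that it is at least
\[
2^{n^{1/90}}
\]
for every sufficiently large $n$. We have not optimized the exponent. The networks for the second bound contain directed cycles, and their capacities are finely tuned.

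The single source is what makes large ratios hard to obtain. All flow that enters at the same time has the same latency, so it is not enough to delay a small part of the traffic. A backlog has to be accumulated in the whole network. We will collect it in many small portions, using gadgets whose queues oscillate. To analyze them, we pass to a limit in which the main links are almost saturated and the queues change slowly. Nearly critical capacities and separated time scales were already used in \cite{MLS} to fill queues in series, and our piling operation is a form of that idea. The convex function that governs the limit corresponds to the potential of \cite{CCO}.

We will also show that the construction of \cite{MLS} is optimal in its class: no series-parallel network with $n$ nodes has a ratio above $n-1$. For these networks, Dahlmeier et al.\ \cite{DPRS} determined the steady-state latency under generic capacities. Our bound covers all capacities and all times.

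\bigskip
Section~\ref{sec:model} recalls the model. Section~\ref{sec:columns} introduces the limit, which we call a column system, and shows how to turn it into an instance of the game. Section~\ref{sec:gadgets} describes two gadgets, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:sp} treats series-parallel networks.

\section{The Model}\label{sec:model}

An instance consists of a directed graph $G=(V,E)$, a source $s$, a sink $t$, link capacities $c_e>0$, free flow transit times $\tau_e\geq0$ and a supply $d>0$. We assume that every node lies on an $s$-$t$-path and that every directed cycle has a positive transit time. From time $0$ on, flow enters $s$ at rate $d$. A particle that enters a link $e$ waits in a FIFO queue served at rate $c_e$ and then travels for time $\tau_e$.

The label $\ell_v(\theta)$ is the earliest time at which a particle that enters the network at time $\theta$ can reach $v$. A link $e=vw$ is \emph{active} at $\theta$ if a particle that enters it at time $\ell_v(\theta)$ leaves it at time $\ell_w(\theta)$. It \emph{has a queue} at $\theta$ if this particle must wait. The active links form an acyclic graph, and a \emph{Nash flow} uses only active links. Let $x_e(\theta)$ be the amount of flow that enters $e$ by time $\ell_v(\theta)$. We use the following known facts.
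\begin{enumerate}
\item[(N1)] \cite{KS,CCL} In a Nash flow, $\ell$ and $x$ are locally absolutely continuous. A link $e=vw$ is active if and only if $\ell_w-\ell_v\geq\tau_e$, and it has a queue if and only if $\ell_w-\ell_v>\tau_e$. For almost all $\theta$, the derivative $x'$ is a static $s$-$t$-flow of value $d$ on the active links, and every active link $e=vw$ satisfies
\begin{equation}\label{eq:thin}
x'_e/c_e\;\leq\;\ell'_w\;\leq\;\max\{\ell'_v,\,x'_e/c_e\}.
\end{equation}
The first inequality is tight if $e$ has a queue. The second is tight if $e$ has no queue and $x'_e>0$.
\item[(N2)] \cite{CCL} There is a Nash flow in which $\ell$ and $x$ are affine on a right neighbourhood of every $\theta$. Its right derivatives satisfy (N1) at every $\theta$.
\item[(N3)] \cite{OSV} All Nash flows have the same labels, and every link with a queue lies on an $s$-$t$-path of active links.
\end{enumerate}

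The social cost of the instance is the maximum latency $\SC(G)=\sup_{\theta\geq0}(\ell_t(\theta)-\theta)$ of its Nash flows. \emph{Braess's ratio} of the instance is the maximum of $\SC(G)/\SC(H)$ over the subgraphs $H\subseteq G$ with $0<\SC(H)<\infty$, where $H$ inherits all other data. We write $\BR(\mathcal I_n)$ for the supremum of this ratio over all instances with $n$ nodes.

\section{Column Systems}\label{sec:columns}

In this section we define a simpler dynamical system and show that Nash flows approximate it. The height of a node will correspond to its remaining latency $\ell_t-\ell_v$.

A \emph{column system} has nodes $s$ and $t$ and a finite set of \emph{inner} nodes. The inner nodes are partitioned into \emph{columns}, which are ordered from bottom to top and may be empty. Every column stands on $t$ and has $s$ directly above its top node. A column $C$ has a \emph{width} $F_C>0$, and the widths sum to $1$. We write $v^-$ for the node directly below an inner node $v$, and $\mathrm{top}(C)$ for the node directly below $s$ in $C$.

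A \emph{state} assigns a \emph{height} $r_v$ to every node, so that $r_t=0$ and the heights are nondecreasing along each column from $t$ to $s$. The \emph{contents} of the nodes are
\[
Q_v=F_C\,(r_v-r_{v^-})\quad\text{for }v\in C,\qquad Q_s=\sum_C F_C\,(r_s-r_{\mathrm{top}(C)}).
\]
Hence $r_s$ is the total content of all nodes. Content is moved by fluxes of three kinds, and $t$ can give or receive any amount.
\begin{itemize}
\item A \emph{pipe} $(u,v,b,\rho)$ leads from an inner node $u$ to a node $v\neq s$. It has a \emph{threshold} $b\geq0$ and a \emph{rate} $\rho>0$. Its flux is $\rho$ if $r_u-r_v>b$, zero if $r_u-r_v<b$, and any value in $[0,\rho]$ in the case of equality. The pipe is \emph{satisfied} if $r_u-r_v\leq b$.
\item Some columns with one or two inner nodes are \emph{spring columns}. There is at least one, and they all have the same width. The top node $o$ of such a column is a \emph{spring}. The flux from $o^-$ to $o$ is $1$ if $r_o-r_{o^-}<1$, zero if $r_o-r_{o^-}>1$, and any value in $[0,1]$ in the case of equality.
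\item If $v$ is directly above $w$ and $r_v=r_w$, then any nonnegative flux may pass from $w$ to $v$ by \emph{contact}.
\end{itemize}
A \emph{motion} is a locally Lipschitz curve of states $r(\sigma)$ such that, at almost every time $\sigma$, there are fluxes obeying these rules for which $Q'_v$ is the net inflow of $v$ for all $v\neq t$.

Write $Q=Lr$, with both vectors indexed by the nodes other than $t$. The matrix $L$ need not be symmetric, but it is positive definite, since
\[
2\langle Lr,r\rangle=r_s^2+\sum_C F_C\sum_{v\text{ directly above }w\text{ in }C}(r_v-r_w)^2 .
\]
Define the \emph{potential}
\[
\Psi(r)=\sum_{\text{springs }o}(1-r_o+r_{o^-})^+ +\sum_{\text{pipes }(u,v,b,\rho)}\rho\,(r_u-r_v-b)^+
\]
on states, and put $\Psi=\infty$ elsewhere. The three rules say precisely that $-Lr'\in\partial\Psi(r)$, where $\partial$ denotes the subdifferential.

The first lemma shows that such inclusions behave well. Its uniqueness proof is a linear analogue of the local argument of \cite{OSV}. An \emph{$\eta$-solution} is a locally Lipschitz curve for which $-Lr'$ is within distance $\eta$ of $\partial\Psi(r)$ almost everywhere, and a \emph{solution} is a $0$-solution.

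\begin{lemma}\label{lem:dyn}
Let $\Psi$ be any polyhedral convex function with values in $[0,\infty]$ and minimum $0$.
\begin{enumerate}
\item[(a)] Exactly one solution starts at each point of the domain of $\Psi$.
\item[(b)] If $\eta\to0$ and the starting points converge, then $\eta$-solutions converge, uniformly on bounded intervals, to the solution from the limit point.
\item[(c)] There is $\kappa>0$ such that every $\kappa$-solution satisfies $(\Psi\circ r)'\leq-\kappa$ at almost all times with $\Psi(r)>0$.
\item[(d)] Every solution comes to rest at a zero of $\Psi$ in finite time, and this rest point depends continuously on the starting point.
\end{enumerate}
\end{lemma}

\begin{proof}
Wherever $r$ and $\Psi\circ r$ are differentiable, we have $(\Psi\circ r)'=\langle g,r'\rangle$ for every $g\in\partial\Psi(r)$. An $\eta$-solution therefore satisfies $\langle Lr',r'\rangle\leq\eta|r'|-(\Psi\circ r)'$. As $\Psi$ is Lipschitz on its domain, all $\eta$-solutions with $\eta\leq1$ have a common bound on their speed.

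(a) Near a point $p$ of the domain, $\Psi(p+z)=\Psi(p)+h(z)$ for a polyhedral sublinear function $h$. There is a vector $v$ with $-Lv\in\partial h(v)$, namely the fixed point of $v\mapsto\mathrm{prox}_{\alpha h}(v-\alpha Lv)$, which is a contraction for small $\alpha>0$. Then $p+\sigma v$ is a solution for small $\sigma$.

Let $p+z(\sigma)$ be any solution from $p$. Recall that $g\in\partial h(z)$ implies $\langle g,\cdot\rangle\leq h$, with equality at $z$. Hence $U(z)=h(z)+\langle Lv,z\rangle$ is nonnegative, and for almost all small $\sigma$,
\begin{align*}
(U\circ z)'=\langle Lv-Lz',z'\rangle
&=-\langle L(z'-v),z'-v\rangle+\langle -Lz',v\rangle-h(v)\\
&\leq-\langle L(z'-v),z'-v\rangle .
\end{align*}
Since $U(0)=0$, this forces $z'=v$. So solutions exist and are unique locally, and by the speed bound they extend to all times.

(b) By the speed bound, every subsequence has a further subsequence that converges uniformly on bounded intervals, with weakly convergent derivatives. For $y$ in the domain, the inequality $\Psi(y)-\Psi(r)+\langle Lr',y-r\rangle\geq-\eta|y-r|$, integrated over any interval, passes to the limit. Thus the limit is a solution, and (a) identifies it.

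(c) The map $\partial\Psi$ takes finitely many closed sets as values, and they do not contain $0$ where $\Psi>0$. So the subgradients at such points are bounded away from $0$. If $Lr'=e-g$ with $g\in\partial\Psi(r)$ and $|e|\leq\kappa$, then $(\Psi\circ r)'=-\langle g,L^{-1}g\rangle+\langle g,L^{-1}e\rangle$. This is at most $-\kappa$ when $\kappa$ is small.

(d) By (c) and (a), the solution from $p$ is at rest after time $\Psi(p)/\kappa$. Continuity now follows from (b).\qed
\end{proof}

Next, we turn columns into almost saturated paths, and pipes into links of small capacity.

\begin{lemma}\label{lem:real}
Suppose that the motion of a column system from the state $0$ comes to rest at $r^*$. For every $\delta>0$, there is an instance on the same nodes with Braess's ratio at least $r^*_s-\delta$. It has one link for each inner node, column, spring and pipe.
\end{lemma}

\begin{proof}
Let $N$ be the number of springs, let $\varepsilon>0$ be small, and put $d=1+N\varepsilon$. Each column $C$ becomes a path from $s$ down to $t$ whose links, the \emph{column links}, have transit time $0$. Their capacity is $F_C$, except that in a spring column all links other than $oo^-$ have capacity $F_C+\varepsilon$. For each spring, add a \emph{bypass} link from $o$ to $o^-$ with transit time $1$ and capacity $\varepsilon$. This is the network $H$. To obtain $G$, add for each pipe $(u,v,b,\rho)$ a link $uv$ with transit time $b+\varepsilon$ and capacity $\varepsilon\rho$. Every cycle has a positive transit time.

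In $H$, send flow at rate $F_Cd$ along each column until time $1/(N\varepsilon)$. A spring column has $NF_C\leq1$, so $F_Cd\leq F_C+\varepsilon$. Thus the only queue of a column is at its first link of capacity $F_C$, and the waiting time there is $N\varepsilon\theta$. Afterwards, send $F_C$ along each column and a further $\varepsilon$ through each bypass. All paths then have latency $1$ forever. This is a Nash flow, so $\SC(H)=1$.

In $G$, take the Nash flow of (N2). We claim that at all times all column links are active, and that
\begin{equation}\label{eq:slow}
\ell'_v=1+O(\varepsilon)\ \text{ for all nodes }v,\qquad x'_e=F_C+O(\varepsilon)\ \text{ for all links $e$ of $C$},
\end{equation}
with constants that depend only on the column system.

Suppose that all column links are active at $\theta$, as they are at $0$. Since $x'_e\leq d$, applying (\ref{eq:thin}) along the columns gives $\ell'_v=O(1)$. So all other links carry $O(\varepsilon)$. If $y_C$ is the flow on the first link of $C$, then every link of $C$ carries $y_C+O(\varepsilon)$. For $w\in C\cup\{t\}$, inequality (\ref{eq:thin}) yields
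\[
y_C/F_C-O(\varepsilon)\leq\ell'_w\leq\max\{1,y_C/F_C\}+O(\varepsilon).
\]
As $\sum_Cy_C=d$, some column has $y_C/F_C\leq d$, and so $\ell'_t\leq1+O(\varepsilon)$. Hence $y_C\leq F_C+O(\varepsilon)$ for all $C$. Using $\sum_Cy_C=d$ again, we get (\ref{eq:slow}) at $\theta$. In particular, every column link $vw$ carries flow, so it has a queue or satisfies $\ell'_w\geq\ell'_v$. It therefore stays active on a right neighbourhood of $\theta$. Being active is a closed condition, and the claim follows.

Put $r^\varepsilon_v(\sigma)=\ell_t(\sigma/\varepsilon)-\ell_v(\sigma/\varepsilon)$. By the claim, these are curves of states that start at $0$ and have a common Lipschitz constant. For a column link $e=vw$, let $z_e=(c_e\ell'_w-x'_e)/\varepsilon$. This quantity is nonnegative and bounded, and it vanishes when $r^\varepsilon_v>r^\varepsilon_w$. Let $e$ and $f$ be the column links that enter and leave an inner node $v$, and let $J_v$ be the net inflow of $x'$ into $v$ on all other links. Flow conservation gives
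\[
\frac{dQ_v}{d\sigma}=\frac{F_C(\ell'_{v^-}-\ell'_v)}{\varepsilon}=z_f-z_e+\frac{J_v}{\varepsilon}+\frac{c_e-c_f}{\varepsilon}+O(\varepsilon).
\]
Similarly, $dQ_s/d\sigma=\sum z_e+O(\varepsilon)$, summed over the links leaving $s$.

Read $z_e$ as a contact flux, $x'_e/\varepsilon$ on a pipe link as the flux of the pipe, and $1-x'_e/\varepsilon$ on a bypass as the flux of the spring. The equations then say that each content changes by its net inflow, up to $O(\varepsilon)$. Along a sequence $\varepsilon\to0$, the curves converge uniformly on bounded intervals and the fluxes converge weakly. A link $e=vw$ carries $c_e(1+O(\varepsilon))$ when $r^\varepsilon_v-r^\varepsilon_w>\tau_e$, nothing when $r^\varepsilon_v-r^\varepsilon_w<\tau_e$, and never more than $c_e(1+O(\varepsilon))$. So the limit fluxes obey the three rules, and the limit curve is the motion from $0$. Since $\SC(G)=\sup_\sigma r^\varepsilon_s(\sigma)$, the lemma follows.\qed
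\end{proof}

By giving pipes very different rates, we can in effect install them one batch after another. A \emph{position} is a column system together with a state in the zero set $P$ of its potential. The \emph{initial position} has no pipes, and its state is the rest point of the motion from $0$.

A \emph{move} installs finitely many new pipes. It is allowed if some state in $P$ satisfies all of them. Let $\Pi$ be their contribution to the potential, and let $I_P$ be $0$ on $P$ and $\infty$ elsewhere. The state follows the solution for $\Pi+I_P$ until it comes to rest, and this gives the next position. In terms of fluxes, the state stays in $P$ during the move. New pipes and contacts obey their usual rules. An old pipe that is exactly at its threshold, or a spring with $r_o-r_{o^-}=1$, may carry \emph{any} nonnegative flux, and the other old pipes and springs carry none.

\begin{lemma}\label{lem:moves}
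If a finite sequence of moves leads from the initial position to a state $r$, then for every $\delta>0$ there is an instance with Braess's ratio at least $r_s-\delta$. Its nodes and links are those given by Lemma~\ref{lem:real} for the final system.
\end{lemma}

\begin{proof}
We show by induction on the number of moves that the rates can be rescaled so that the motion from $0$ comes to rest arbitrarily close to $r$. Rescaling does not change the zero set of a potential.

Let the last move start from $p\in P$. Choose rates for the old pipes so that their motion from $0$, with potential $\Psi$, rests close to $p$ from some time $\sigma_0$ on. Multiply the new rates by a small $\eta>0$. The motion for $\Psi+\eta\Pi$ is an $O(\eta)$-solution for $\Psi$. By Lemma~\ref{lem:dyn}(b) and (c), it is close to $p$ at time $\sigma_0+1$ and lies in $P$ from then on. On $P$, the set $\partial\Psi$ is contained in the cone $\partial I_P$. So, after rescaling time by $\eta$, the rest of the motion is a solution for $\Pi+I_P$. This function does not depend on the old rates, and by Lemma~\ref{lem:dyn}(d) the rest point is as close to $r$ as we wish. Now apply Lemma~\ref{lem:real}.\qed
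\end{proof}

By uniqueness, we can determine the course of a move by exhibiting heights and fluxes that obey the rules.

\section{Pumps and Clocks}\label{sec:gadgets}

Our aim is to make the total content $r_s$ large. Springs draw content from $t$ only at small heights, and pipes carry it only downhill. In this section we build a \emph{pump}, which lifts a large flux when it is driven by a small periodic one, and a \emph{clock}, which produces the periodic flux from a constant one. The essential point is that the consumption of the clock does not grow with the gain of the pump.

Throughout the section, all columns have the same width $F$, and fluxes and rates are measured in units of $F$. The net inflow that a node needs, its \emph{demand}, is then its velocity minus the velocity of the node below it. Each column of a gadget stands on a motionless node of height at most $B$. A \emph{large} rate is any rate that exceeds the flux prescribed for the pipe. For an integer $a\geq1$, put
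\[
A=2^a,\qquad M=124^a,\qquad \mu=\tfrac{65}{124}A,\qquad \gamma=\tfrac{307}{248}.
\]

A pump has $2M$ columns with $6a+2$ nodes each, and $a$ motionless \emph{buffers} in columns of their own. In each of the $2M$ columns, the lowest node is the \emph{driver} and the highest is the \emph{bucket}. The pump is attached to two motionless nodes, its \emph{inlet} and its \emph{outlet}.

\begin{lemma}[Pump]\label{lem:pump}
Let the inlet and the outlet have heights $B+z$ and $B+\gamma z$, where $z>0$, and divide time into steps of length $\lambda=z/(2A)$. There are $O(aM)$ pipes and a periodic motion of the pump, with heights in $[B,B+\gamma z]$, such that the following holds.
\begin{enumerate}
\item[(a)] The $m$-th driver has velocity $1$ in the steps congruent to $m$ modulo $2M$, velocity $-1$ in the steps congruent to $m+1$, and velocity $0$ otherwise.
\item[(b)] If each driver receives an external flux $2$ while it rises, then all demands are met by fluxes that obey the rules. The pump takes the constant flux $\mu$ from the inlet and gives the constant flux $\mu$ to the outlet.
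\item[(c)] All pipes to $t$ have threshold $B$. The only pipes at the buckets, the inlet and the outlet lead from the inlet to a bucket or from a bucket to the outlet.
\end{enumerate}
\end{lemma}

\begin{proof}
Measure heights from $B$. Scaling heights and time by the same factor preserves velocities and fluxes, so we may assume that $\lambda=1$ and $z=2A$. We describe one column during one period $[0,2M]$.

Every node has a rest height. We say that a node performs an \emph{$(h,q)$-pulse} if its displacement from the rest height grows monotonically from $0$ to $h$, then returns to $0$ linearly in time $q$, and then stays $0$. The driver rests at height $B$ and has a pipe to $t$ with threshold $B$ and rate $1$. With the external flux during $[0,1]$, it performs a $(1,1)$-pulse.

\emph{Amplifiers.} Above the driver we place $a$ amplifiers, each of which turns an $(h,q)$-pulse of the node below it into a $(2h,124q)$-pulse. An amplifier consists of nodes $v_0,\dots,v_5$, from bottom to top. Their common rest height exceeds that of the node below by $h$, and a buffer $y$ sits at this height. Take $h$ and $q$ as the units of height and time, and hence $h/q$ as the unit of flux. Let $\xi$ be the time since the input pulse began to fall, and put $T_j=2^{5-j}$. We use the following pipes, all with threshold $0$.
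\begin{itemize}
\item A pipe from $v_0$ to $y$ has a large rate. For $\xi<0$ its flux equals the velocity of the node below, which keeps the amplifier at rest. For $\xi>0$ it is unused.
\item A pipe from $y$ to $v_j$ has rate $1/32$ for $j=0$ and rate $1/(2T_j)$ for $j\geq1$. It runs at its full rate for $0<\xi<T_j$ and is unused otherwise.
\item A pipe from $v_5$ to $y$ has rate $1/62$. It runs at its full rate for $1<\xi<156$ and is unused otherwise.
\end{itemize}
For $0\leq\xi\leq32$, the displacement of $v_j$ is then
\begin{equation}\label{eq:amp}
p_j(\xi)=-\min\{\xi,1\}+\frac{\xi}{32}+\sum_{i=1}^{j}\frac{\min\{\xi,T_i\}}{2T_i}-[j=5]\cdot\frac{(\xi-1)^+}{62}.
\end{equation}
We have $p_0\leq\dots\leq p_5$, and $v_0$ does not pass the node below it. For $j\leq4$, we have $p_j=\xi/T_j-\min\{\xi,1\}\leq0$ up to time $T_j$, after which $p_j$ increases to $p_j(32)=j/2$. The displacement $p_5$ is zero on $[0,1]$ and then increases to $p_5(32)=2$. For $32\leq\xi\leq156$, let
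\[
p_5(\xi)=2-\frac{\xi-32}{62},\qquad p_j(\xi)=\min\{j/2,\,p_5(\xi)\}\quad\text{for }j\leq4 .
\]
Here the lowest descending node loses content at rate $1/62$, and this content passes to $v_5$ by contact.

The signs of the displacements show that every pipe obeys its rule. The node $v_5$ performs a $(2,124)$-pulse, and the buffer gives and receives the same total amount $7/2$. For $\xi\geq0$, all fluxes and velocities change only at integer values of $\xi$.

\emph{The bucket.} The top node of the last amplifier rests at height $A-1$ above $B$ and performs an $(A,M)$-pulse. So it stays below the rest height $2A$ of the bucket. The bucket has a pipe from the inlet and a pipe to the outlet, both with threshold $0$ and a large rate. We use the units of the last amplifier, in which the unit of height is $A/2$. The outlet is $59/62$ units above the inlet, and (\ref{eq:amp}) gives $p_5(4)=59/62$.

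The bucket rises with $v_5$ until $\xi=4$. It stays at the height of the outlet until $\xi=32$ and gives the outlet the amount $2-59/62=65/62$. It then falls with $v_5$ until $\xi=91$. Finally, it stays at the height of the inlet until $\xi=156$ and takes $65/62$ from the inlet. In the original units, this amount is $\mu$.

\emph{Averaging.} The whole column is back at rest by time $1+32(M-1)/123+M\leq2M$, and all its fluxes are constant on each step. Let the $2M$ columns perform this motion periodically, with all $2M$ integer shifts, and let them share the buffers. At any time, the total flux into a shared node equals the amount that one column gives it in one period. This is $0$ for a buffer, $-\mu$ for the inlet and $\mu$ for the outlet.\qed
\end{proof}

The clock has $k$ levels. Each level drives the level below it, whose period is $M$ times shorter. Losing a constant factor at each level would make the consumption exponential in $k$. To avoid this, velocities change in small increments along each column, so that most of the content released by one column can be absorbed by a mirror image of it.

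\begin{lemma}[Clock]\label{lem:clock}
Let $k\geq1$, $D\leq\lambda M^k$, $X\geq34(k^2+k+1)D$ and $X\geq2B$. Suppose that during $[0,D]$ a node $Z$ has height at least $X$, and that $2M$ drivers move as in Lemma~\ref{lem:pump}(a) at heights at most $X/2$. Then there is a gadget with $2k+2$ columns and $O(k^3M)$ nodes and pipes, and a motion of it on $[0,D]$ with heights in $[X/2,X]$, whose fluxes obey the rules. It gives each driver the flux $2$ while the driver rises and nothing otherwise, and it takes a constant flux $O(k^4)$ from $Z$. All its pipes to $t$ have threshold $B$. The implied constants are absolute.
\end{lemma}

\begin{proof}
By scaling, assume that $\lambda=1$. Put $\omega_i=i^2+i+1$, so that $\omega_i-\omega_{i-1}=2i$.

\emph{Velocities.} Level $0$ has two nodes, each in its own column. They have velocities $1$ and $-1$, which they exchange at every integer time.

Level $i$, for $1\leq i\leq k$, has two columns. One is \emph{positive} and the other is \emph{negative}, and they exchange these roles at all multiples of $M^i$. The time between two exchanges is divided into $M$ \emph{$i$-steps} of length $M^{i-1}$. From bottom to top, each column consists of $\omega_i+1$ \emph{low hubs}, groups $M,M-1,\dots,1$ of $2\omega_{i-1}+1$ nodes each, and $\omega_i+1$ \emph{high hubs}. During the $g$-th $i$-step, the positive column moves as follows. All lists run from bottom to top.
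\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{nodes}&\text{velocities}&\text{demands}\\\hline
\text{low hubs}&0,1,\dots,\omega_i&0,1,\dots,1\\
\text{groups }M,\dots,g+1&\omega_i&0\\
\text{group }g&\omega_{i-1},\ \omega_{i-1}-1,\dots,1-\omega_{i-1},\ -\omega_i&-2i,\ -1,\dots,-1,\ -(2i+1)\\
\text{groups }g-1,\dots,1&-\omega_i&0\\
\text{high hubs}&-\omega_i,\dots,-1,0&0,1,\dots,1
\end{array}
\]
In the negative column, all velocities and demands have the opposite sign. We call the nodes of group $g$ \emph{turning}. These rules define velocities for all times, and the heights at level $i$ have period $2M^i$.

\emph{Heights.} Put $S=\omega_kD$. At levels $i\geq1$, the lowest hub of each column has height $X/2$. The initial gap between any other node and the node below it is the integral of the absolute value of its demand over $[0,D]$. We add $6S$ to the gap below the lowest group node and to the gap below the lowest high hub. The nodes of level $0$ start at height $X/2+12S$.

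No gap becomes negative during $[0,D]$. The absolute demands in a column sum to $4\omega_i$ at all times, and no node moves by more than $S$. Measured from $X/2$, the low hubs therefore stay in $[0,5S]$, the group nodes in $[5S,11S]$, and the high hubs and the nodes of level $0$ in $[11S,17S]$. By assumption, $17S\leq X/2$.

\emph{Transfers.} A \emph{bus} is the set of all hubs of one level that have the same velocity. They have a common velocity at all times. A bus consists of one low and one high hub, or of two of each if its velocity is $0$. Write $(i,u)$ for the bus of level $i$ whose current velocity is $u$. By the table, its total demand is $0$ if $|u|<\omega_i$, and $\pm1$ if $u=\pm\omega_i$.

We meet the demands of the turning nodes of level $i$ as follows. A bus always receives at a low hub and gives from a high hub.
\begin{enumerate}
\item For $|u|<\omega_{i-1}$, the positive turning node of velocity $u$ gives $1$ to $(i,u)$, and the negative turning node of velocity $u$ takes $1$ from $(i,u)$.
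\item The highest positive turning node gives $2i+1$ to $(i,-\omega_i)$. The highest negative one takes $2i+1$ from $(i,\omega_i)$.
\item If $i\geq2$, the lowest positive turning node gives $2i$ to $(i-1,\omega_{i-1})$. The lowest negative one takes $2i$ from $(i-1,-\omega_{i-1})$.
\item If $i=1$, the lowest positive turning node gives $2$ to the rising driver. The lowest negative one takes $2$ from the falling node of level $0$.
\end{enumerate}
After transfers 1 and 2, the bus $(i,\omega_i)$ lacks $2i+2$, the bus $(i,-\omega_i)$ has a surplus of $2i+2$, and all other buses are balanced. For $i<k$, transfer 3 of level $i+1$ removes these two imbalances. Level $k$ makes no exchange before time $D$. So we can balance it by a pipe from $Z$ to a hub of $(k,\omega_k)$ and a pipe from a hub of $(k,-\omega_k)$ to $t$, both of rate $2k+2$. Each node of level $0$ gets a pipe of rate $1$ from $Z$, which together with transfer 4 meets its demand. Here and below, pipes from $Z$ have threshold $0$ and pipes to $t$ have threshold $B$, and they run at their full rates throughout.

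\emph{Pipes for the transfers.} Every transfer goes downhill, between two nodes that have the same velocity during the $i$-step in question. Suppose that a positive turning node $v$ gives to a node $y$. The node $v$ has velocity $\omega_i$ in the preceding $M-1$ $i$-steps and velocity $-\omega_i$ in the following $M-1$ $i$-steps. The velocity of $y$ lies in $[-\omega_i,\omega_i]$ and is constant on each $i$-step, and $r_y$ has period $2M^i$. Hence $r_v-r_y$ is nondecreasing before the transfer, constant during it, nonincreasing after it, and affine on the one remaining $i$-step of the period.

So the transfer takes place only while $r_v-r_y$ equals its maximum $b$ over all times, and $b\geq0$. It therefore obeys the rule of a pipe from $v$ to $y$ with threshold $b$ and a large rate. If a negative turning node $v$ takes from $y$, the same argument applies to $r_y-r_v$. We install these pipes for all transfers that occur during $[0,D]$. There are $O(1)$ of them for each group node.

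\emph{Pipes within a bus.} It remains to move content between the hubs of a bus, possibly uphill. The total flux to be moved in any bus is at most $\Phi=2k+2$. For every high hub $u$ and low hub $v$ of the same bus, the difference $b=r_u-r_v\geq0$ is constant. Install the pipes
\[
(Z,u,0,\Phi),\qquad(u,v,b,2\Phi),\qquad(v,t,B,\Phi).
\]
The middle pipe may carry any flux in $[0,2\Phi]$, so the three together act as an arbitrary flux in $[-\Phi,\Phi]$ from $u$ to $v$. Thus the demand of every hub can be met. There are $O(k^3)$ buses, so the total flux from $Z$ is $O(k^4)$.\qed
\end{proof}

\section{Lower Bounds on Braess's Ratio}\label{sec:lower}

We now describe sequences of moves that make $r_s$ large. Call an inner node \emph{fresh} if it lies outside the spring columns and no pipe starts or ends at it. Three observations follow directly from the rules.
\begin{enumerate}
\item[(O1)] The content $Q_s$ never decreases.
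\item[(O2)] A fresh node has content $0$, since it receives nothing while its content is positive. It simply rides on the node below it.
\item[(O3)] Let $U$ be an upper segment of a column that is not a spring column, and suppose that no pipe starts in $U$. Then the total content of $U$ can decrease only while its top node has height $r_s$.
\end{enumerate}

\emph{Wells.} We use springs $o_1,\dots,o_N$, where $o_1$ is alone in its column and the other spring columns have two nodes. The first move installs the pipes $(o_{i-1},o_i^-,0,1)$ for $2\leq i\leq N$. This pattern follows the Braess graphs of \cite{Roughgarden}. No other pipe will end in a spring column.

The gap below a spring cannot grow while it exceeds $1$, and $o_i^-$ cannot rise while it is above $o_{i-1}$. By induction, $r_{o_i}\leq i$ at all times. After the first move, membership in $P$ gives the reverse inequality. From then on $r_{o_i}=i$, and all these pipes and springs are exactly at their thresholds. So, during any later move, any flux taken from $o_i$ can be replaced from $t$. We call $o_i$ the \emph{well} of height $i$.

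\emph{Piling.} Suppose that the fresh nodes of a column $C$ form an upper segment, at height $\beta$, and let $v_1,\dots,v_m$ be the lowest of them, from bottom to top. Let $h>0$, and let the \emph{donor} $y$ be a well or a node of another column with only fresh nodes above it. Assume that $y$ can give up the amount $mF_Ch$ while its height stays at least $\beta+h$ and all pipes into it stay satisfied.

For $j=m,m-1,\dots,1$, make a move that installs a pipe of rate $1$ from $y$ to $v_j$. Its threshold is the value that $r_y-r_{v_j}$ has after the amount $F_Ch$ has passed. During this move, $r_s$ grows at speed $1$ if $y$ is a well and is constant otherwise. The node $v_j$ rises from $\beta$ to $\beta+h$ at speed $1/F_C$. The nodes above it rise at the same speed, except that those which have reached $r_s$ stay at $r_s$ and pass content to $s$ by contact. The earlier pipes stay satisfied, because $y$ does not rise and no $v_j$ falls.

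We call $v_1,\dots,v_m$ a \emph{pile} with layers of thickness $h$. In the end, the amount $mF_Ch$ is shared between the pile and $s$, and $s$ has received nothing unless the top of the pile has height $r_s$.

These two operations already improve the linear bound.

\begin{theorem}[Quadratic lower bound]\label{thm:quad}
For every $n\geq8$, we have $\BR(\mathcal I_n)\geq\lfloor n^2/8\rfloor$.
\end{theorem}

\begin{proof}
Let $N$ be an integer nearest to $n/4$. Take $N$ spring columns of total width $\delta$, and one column of width $1-\delta$ with $m=n-2N-1$ nodes. The system has $n$ nodes. Once the wells are set up, $r_s\geq N$, and so $Q_s\geq(1-\delta)N$. Build a pile of $m$ layers of thickness $N$ from the highest well. The total content is then at least
\[
(1-\delta)N(m+1)=(1-\delta)N(n-2N)=(1-\delta)\lfloor n^2/8\rfloor .
\]
Apply Lemma~\ref{lem:moves} and let $\delta\to0$.\qed
\end{proof}

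For the main bound we work in rounds. In each round, a tall and narrow pile fuels a chain of pumps, which lifts content from a well into a wide tank. The tank then pays for a new pile and for an increase of $Q_s$. Pipes cannot be removed, so every round needs new nodes. It can use the same columns, however, because the old nodes are pushed down out of the way.

Let $k$ be a sufficiently large integer. Put
\[
F=k^{-44},\qquad W=k^{-40},
\]
and let $A=2^a$ be the least power of two with $A\geq6000k^6$. Then $M=124^a<A^7=O(k^{42})$. The system has the following columns:
\begin{itemize}
\item $2k^{41}$ spring columns of total width $1/8$;
\item a \emph{tank column} of width $1/8$ and a \emph{fuel column} of width $W$;
\item columns of width $F$ for $4k$ pumps, each with an outlet and a clock with $k$ levels;
\item one empty column that takes the remaining width.
\end{itemize}
The $O(kM)$ columns of width $F$ have total width $O(1/k)$. So the empty column has width at least $1/2$, and every state satisfies
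\begin{equation}\label{eq:Qs}
Q_s\leq r_s\leq2Q_s .
\end{equation}
We will count the nodes needed in each column at the end.

A position is \emph{$(R,B)$-ready} if the wells are set up and the following holds.
\begin{enumerate}
\item[(R1)] $Q_s\geq R$.
\item[(R2)] Every column other than a spring column has a lower segment, possibly empty, of \emph{retired} nodes. Each of them has a pipe to $t$ with threshold at most $B$. In the fuel column they are followed by a pile with content at least $WR/2$. All other nodes of these columns are fresh.
\item[(R3)] Apart from the pipes of the first move, every pipe starts at a retired node or at a well of height at most $B$.
\end{enumerate}
Note that these retired nodes stay at height at most $B$ during all later moves.

\begin{lemma}\label{lem:round}
Let $B$ be an integer with $1\leq B<2k^{41}$, and let $2k^{81}\leq R<2^k$. From an $(R,B)$-ready position, one can reach a $((1+W)R,\,B+1)$-ready position by moves that use $O(k^{46})$ fresh nodes and pipes.
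\end{lemma}

\begin{proof}
Put $R'=(1+W)R$, $X=R/8$ and $D=R/(300k^2)$. The choice of the parameters gives
\begin{equation}\label{eq:par}
B+1\leq WR,\qquad 10WR\leq\mu FD\leq21WR .
\end{equation}
Let $J$ be the least integer with $\gamma^J\geq8\mu FD$. As $\gamma^4>2$, we have $1\leq J\leq4k$. Moreover, $B+\gamma^J=O(WR)$, which is less than $X/2$.

The \emph{machine} consists of $J$ pumps with their outlets and clocks, formed from the lowest fresh nodes of their columns. Pump $j$, for $0\leq j<J$, is given by Lemma~\ref{lem:pump} with $z=\gamma^j$. The inlet of pump $0$ is the well of height $B+1$, and the inlet of every other pump is the outlet of the previous one. Lemma~\ref{lem:clock} applies to each pump, since $\lambda M^k\geq M^k/(2A)\geq2^k\geq D$ and $34(k^2+k+1)D\leq X$. The \emph{tank} is the lowest fresh node of the tank column.

Let $Z$ be the top node of the pile. By (R2), its height is at least $4X$. When a flux $y$ is taken from $Z$, it descends at speed $y/W$ together with the nodes of the pile that it has met, and these pass content to it by contact. We will lower $Z$ in this way to a height of at least $X$. By (R3), the old pipes into the pile stay satisfied. The node $s$ is not in the way, because it descends more slowly than $Z$ and $r_s\geq Q_s\geq R$.

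\emph{Step 1: loading.} We raise the nodes of the machine to their initial heights one at a time, from bottom to top in each column. For a node $v$ that has to be raised, make a move that installs a pipe of rate $1$ from $Z$ to $v$. Its threshold is the value of $r_Z-r_v$ at the moment when $v$ reaches the required height. The total amount needed is at most
\[
O(k^2)\cdot FX+O(kM)\cdot F\cdot O(WR)=O(1/k)\cdot WX\leq WX,
\]
where the first term accounts for the clocks and the second for the pumps and outlets. So $Z$ stays at height at least $3X$, and all these thresholds are at least $2X$. A further move installs $(Z,t,2X,1)$ and lowers $Z$ to $2X$. From now on, the loading pipes are satisfied wherever the nodes of the machine are.

\emph{Step 2: pumping.} In a single move, install all pipes of the machine and a pipe from the last outlet to the tank with threshold $0$ and rate $\mu F$.

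To see that this move is allowed, define a state $r^\circ$ as follows. The retired nodes and the spring columns keep their heights. The buckets, the outlets and the tank have height $B+1$. All other nodes of the machine and of the pile have height $B$. The remaining fresh nodes have content $0$, and $s$ is above all other nodes. The old pipes are satisfied, by (R3). A pipe of Step 1 or 2 that ends at $t$ starts at height $B$ and has threshold at least $B$. By Lemma~\ref{lem:pump}(c), every other pipe of these steps ends at least as high as it starts. So $r^\circ$ satisfies all pipes.

During $[0,D]$, let the machine move as in Lemmas~\ref{lem:pump} and~\ref{lem:clock}. The clocks take from $Z$ the total amount
\[
J\cdot O(k^4)\cdot FD=O(k^3)\cdot FX\leq WX,
\]
so $Z$ stays at height at least $X$. The well supplies the flux $\mu F$, and every outlet receives and gives this flux. The tank rises to a height of at most $B+8\mu FD\leq B+\gamma^J$, so its pipe may run at the full rate. All rules are obeyed, and by uniqueness this is the actual course of the move up to time $D$. By (\ref{eq:par}), the tank then has content at least $10WR$. The move continues until it comes to rest, and we do not need to know how.

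\emph{Step 3: retiring the machine.} In one move, install $(v,t,B+1,1)$ for every node $v$ of the machine and of the pile. The state $r^\circ$ shows that this is allowed. These nodes are now retired.

By (O3), during Steps 2 and 3 the tank can lose content only while its height is $r_s\geq R$. Its content at such a time is at least $(R-B)/8>10WR$. Hence it still has content at least $10WR$.

\emph{Step 4: a new pile.} With the tank as the donor, build a pile of $1/W$ layers of thickness $5WR$ in the fuel column. This takes the amount $5WR$. The tank keeps content at least $5WR$, and so its height stays at least $40WR\geq B+1+5WR$. The only pipe into it starts at a retired node. Thus the conditions for piling hold.

If now $r_s\leq4R$, then the new pile holds at most $4WR$, so $s$ has received at least $WR$. If $r_s>4R$, then $Q_s>2R$ by (\ref{eq:Qs}). In both cases $Q_s\geq R'$. Either the pile holds the whole amount $5WR$, or its top has height $r_s$ and its content is at least $W(R'-B-1)$. Both amounts exceed $WR'/2$.

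\emph{Step 5: retiring the tank.} Install a pipe from the tank to $t$ with threshold $B+1$. This is allowed, since lowering the tank to $B+1$ satisfies all pipes. By (O3), the new pile can lose content only while it holds at least $W(R'-B-1)$, so it keeps at least $WR'/2$.

The position is now $(R',B+1)$-ready. We used $O(J\cdot k^3M+1/W)=O(k^{46})$ nodes and pipes.\qed
\end{proof}

\begin{theorem}[Superpolynomial lower bound]\label{thm:main}
For every sufficiently large $n$, there is an instance with one source, one sink and a constant supply, on a network with $n$ nodes, at most $2n$ links and no parallel links, whose Braess's ratio is at least $2^{n^{1/90}}$. In particular, $\BR(\mathcal I_n)\geq2^{n^{1/90}}$.
\end{theorem}

\begin{proof}
Let $k=\lfloor n^{1/88}\rfloor$, $B_0=k^{41}$ and $R_0=2k^{81}$. Set up the wells. From the well of height $B_0$, build a pile of $4k^{80}$ layers of thickness $B_0$ in the fuel column. This adds the amount $4k^{80}WB_0=2R_0$, so $Q_s\geq R_0$ by (\ref{eq:Qs}). The content of the pile is $2R_0$ or $Wr_s$. Hence the position is $(R_0,B_0)$-ready.

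Apply Lemma~\ref{lem:round} as long as $R<2^k$. Since $(1+W)^{1/W}\geq2$, there are at most $k/W=k^{41}$ rounds, and $B<2k^{41}$ at the start of each. At the end, $r_s\geq2^k$.

It suffices to give each column $k^{41}$ times the number of nodes that its role requires in one round, in addition to the wells and the first pile. By Lemma~\ref{lem:moves}, we get an instance with $O(k^{87})$ nodes and links whose Braess's ratio is at least $2^k-1\geq2^{n^{1/90}}$.

A link can be subdivided without changing any latency, by appending a link with the same capacity and transit time $0$. For large $n$, our instance has at most $n$ nodes and links in total. So we can subdivide every link at least once and obtain exactly $n$ nodes. The result has at most $2n$ links and no parallel links.\qed
\end{proof}

\section{Upper Bound for Series-Parallel Networks}\label{sec:sp}

A network is \emph{series-parallel} if it can be built from single links by series and parallel compositions, with $s$ and $t$ as its terminals. In this section we show that Braess's ratio of such networks is only linear. The proof bounds the label of the sink by a function that never grows faster than time.

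\begin{lemma}\label{lem:sp}
Let $G$ be a series-parallel network with $n$ nodes. Suppose that a static $s$-$t$-flow $f$ of value $d$ respects the capacities and uses only links with $\tau_e\leq T$. Then $\SC(G)\leq(n-1)T$.
\end{lemma}

\begin{proof}
Fix a Nash flow and a series-parallel decomposition of $G$. For a part $N$ of the decomposition with terminals $u,w$ and $n_N$ nodes, put $T_N=(n_N-1)T$. Let $f_N$ and $x_N$ be the values of $f$ and $x$ through $N$. For every part with $f_N>0$, we construct a locally absolutely continuous function
\[
g_N\geq\max\{\ell_u+T_N,\ \ell_w\}.
\]
We call $N$ \emph{congested} at $\theta$ if $g_N>\ell_u+T_N$, and we require that at such times
\begin{enumerate}
\item[(i)] some link of $N$ has a queue,
\item[(ii)] $g_N\leq\ell_w+T_N-T$, and
\item[(iii)] $f_N\,g'_N\leq x'_N$, except on a null set.
\end{enumerate}
We use that two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree.

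For a single link $e$, put $g_N=\max\{\ell_u+T,\ell_w\}$. If it is congested, then $g_N=\ell_w>\ell_u+\tau_e$. So $e$ has a queue, and $x'_e=c_e\ell'_w\geq f_eg'_N$.

Let $N$ be the series composition of $N_1$ and $N_2$ with common node $v$, and index their data by $1$ and $2$. Then $T_N=T_1+T_2$, and the flow values through the three parts agree. Put $g_N=\max\{g_1+T_2,\ g_2\}$, and suppose that $N$ is congested. If $g_2>g_1+T_2$, then $N_2$ is congested, because $g_1\geq\ell_v$, and $N$ inherits (i)--(iii) from it. Otherwise $g_N=g_1+T_2$, so $N_1$ is congested, which gives (i) and (iii). By (N3), the queue in $N_1$ lies on an active $s$-$t$-path. This path visits $v$ and then $w$, so $\ell_v\leq\ell_w$, and (ii) follows as well.

Let $N$ be the parallel composition of $N_1$ and $N_2$. Then $T_N=T_1+T_2-T\geq\max\{T_1,T_2\}$. Put
\[
g_N=\max\Big\{\ell_u+T_N,\ \frac{f_1g_1+f_2g_2}{f_N}\Big\},
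\]
omitting a term with $f_i=0$. If $N$ is congested, then $g_N$ equals the average, and we may assume that $f_1>0$ and $g_1>\ell_u+T_N$. So $N_1$ is congested, and (ii) for $N_1$ gives
\[
\ell_w\geq g_1-T_1+T>\ell_u+T_2 .
\]
If $f_2>0$, then $g_2\geq\ell_w$ shows that $N_2$ is congested too. Hence (i)--(iii) hold for every part in the average, and therefore for $N$.

No link has a queue at $\theta=0$, so $g_G(0)=T_G$ by (i). By (iii), we have $g'_G\leq1$ at almost all times with $g_G(\theta)>\theta+T_G$. Thus $\ell_t(\theta)\leq g_G(\theta)\leq\theta+T_G$ for all $\theta$.\qed
\end{proof}

\begin{theorem}[Braess's ratio of series-parallel networks]\label{thm:sp}
For every $n\geq3$, the supremum of Braess's ratio over all instances on series-parallel networks with $n$ nodes is exactly $n-1$.
\end{theorem}

\begin{proof}
The series-parallel instances of \cite{MLS} have ratios arbitrarily close to $n-1$. For the upper bound, let $H$ be a subgraph of a series-parallel network $G$ with $T=\SC(H)<\infty$, and consider a Nash flow of $H$. It uses only links with $\tau_e\leq T$. All flow that enters the network by time $\theta$ arrives by time $\theta+T$, so $x_e(\theta)\leq c_e(\theta+T)$. Any limit point of $x(\theta)/\theta$ as $\theta\to\infty$ is therefore a static flow as required in Lemma~\ref{lem:sp}. Hence $\SC(G)\leq(n-1)\,\SC(H)$.\qed
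\end{proof}

\section{Conclusion}

For flows over time with one source, one sink and a constant supply, we showed that removing links can reduce the maximum latency by a factor of $2^{n^{1/90}}$ when $n$ is large. We have not proved an upper bound for general networks, and the exponent $1/90$ mostly reflects the cost of our amplifiers. What is the true growth of Braess's ratio in the number of nodes?

On series-parallel networks the ratio is exactly $n-1$, while the networks of Theorem~\ref{thm:main} contain directed cycles and need very precise capacities. Is the ratio polynomial on acyclic or planar networks? Is it polynomial if all capacities and the supply are polynomially bounded integers?

\end{document}
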